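# CONSISTENCY OF LEAST SQUARES FITS OVER ALL WINDOWS AT ONCE

Claude

*Autonomous unpublished manuscript*

Keywords: Smoothing, Least Squares, Strong Consistency, Law of the Iterated Logarithm

## Abstract

We determine when a least squares fit keeps its nominal accuracy even though its window was chosen by looking at the responses. The breadth of a family of windows is the largest number of them that can each contain an observation missed by the others. Suppose the breadth is finite and the errors are independent with bounded variances. Then for every design, the largest random error among all fits of nominal variance at most $v$ has mean square $O(v)$ and tends to zero almost surely with $v$. For sub-Gaussian errors the iterated logarithm bound holds with its classical constant. If the breadth is infinite, these conclusions fail for some design.

Breadth one is the setting of the strong consistency theorem of Lai, Robbins and Wei (1979). The left, right and central windows of all spans about a point have breadth two. For arbitrary families of intervals and Gaussian errors we also find the size of the largest standardized error, to first order, for every design.

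## 1. Smoothing with Selected Windows.

A running linear smoother estimates a regression function at $x$ from the least squares line through a window $I$ of nearby observations. If the responses are independent with variance $\sigma^2$, the estimate has variance $\sigma^2(1+\tilde x^2)/|I|$, where $\tilde x$ is $x$ standardized by the window's mean and standard deviation.

That formula supposes a window fixed in advance. The Supersmoother of Friedman and Stuetzle (1982) uses the responses to choose the span, and the Split Linear Smoother of McDonald and Owen (1984) also uses them to choose the side. We ask whether the formula survives, up to a constant, when the choice ranges over all windows.

Marhoul and Owen (1984) prove that these two smoothers are consistent. They restrict the distribution of the abscissae, and their argument covers combinations of a fixed number of windows. They also stress that finite sample behavior is what the smoothers were built for. The bounds below hold in finite samples, for every design and every selection rule, and do not grow with the number of windows.

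Lai, Robbins and Wei (1979) give the closest earlier result. For the nested windows $\{1,\dots,n\}$ and any fixed design, a least squares coefficient is strongly consistent as soon as its variance tends to zero. Lai and Wei (1982) add a law of the iterated logarithm, under conditions that keep single observations from dominating. Nested windows give fits with uncorrelated increments. Crossing windows do not, and the union of two of them can carry arbitrarily more information than either one.

Alexander (1987) and Giné and Koltchinskii (2006) study standardized sums over classes of sets, which corresponds here to a single regressor. Information is then additive. Hanneke and Yang (2015) show that the capacity function of that theory is bounded over all distributions exactly when their star number is finite. Breadth is the star number centered at the empty set.

Dony, Einmahl and Mason (2006) and Armstrong and Kolesár (2018) control local polynomial fits uniformly over one bandwidth parameter, assuming a regular design density. Dümbgen and Spokoiny (2001) treat all locations and scales in white noise. Spokoiny (1998) and Chatterjee, Goswami and Mukherjee (2024) select polynomial windows at a logarithmic cost, the latter on an equally spaced design. We know of no earlier bound for crossing windows and several regressors that is free of both the design and the number of windows.

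## 2. Notation.

The responses $Y_i$ are indexed by a countable set, and $\varepsilon_i=Y_i-\mathrm EY_i$. The regressors $\phi_i\in\mathcal R^p$ are arbitrary and fixed. Random regressors are handled by conditioning on all of them. The linear model need not be true.

A window is a finite set $I$ of indices, and $G_I=\sum_{i\in I}\phi_i\phi_i^T$. Fix a nonzero target $z\in\mathcal R^p$. Call $I$ usable if $z$ is in the range of $G_I$, and then put

$$\hat m_I=z^TG_I^+\sum_{i\in I}\phi_iY_i,\qquad v_I=z^TG_I^+z,\qquad \xi_I=\hat m_I-\mathrm E\hat m_I ,$$

where $G_I^+$ is the pseudoinverse. For a running line at $x$ we have $\phi_i=(1,X_i)^T$, $z=(1,x)^T$ and $v_I=(1+\tilde x^2)/|I|$. Suprema of these quantities run over the usable members of a family $\mathcal W$ of windows. An empty supremum is zero.

Sets $I_1,\dots,I_m$ have *private points* if there are indices $i_1,\dots,i_m$ with $i_a\in I_b$ exactly when $a=b$. The *breadth* of $\mathcal W$ is the supremum of the $m$ for which some $m$ members have private points. Suppose it is at most $d$. Then any finite union of members is the union of at most $d$ of them, because a minimal subcover has private points. The family $\mathcal U$ of these finite unions also has breadth at most $d$.

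After a change of basis, $z$ is the last unit vector $e$. Let $g$ be the last regressor, regarded as a function of $i$. Let $V$ be the span of all $p$ regressors and $V'$ the span of the first $p-1$. Write $V_I=\{1_Ih:h\in V\}$, define $V'_I$ likewise, and let $P'_I$ be the orthogonal projection onto $V'_I$. Norms and inner products are Euclidean. For any finite $I$ put

$$r_I=1_Ig-P'_I(1_Ig),\qquad R(I)=\|r_I\|^2=\min\{q^TG_Iq:\ e^Tq=1\}.$$

We call $R(I)$ the information in $I$. A window is usable exactly when $R(I)>0$, and then

$$v_I=1/R(I),\qquad \xi_I=\langle r_I,\varepsilon\rangle/R(I).$$

If $I\subset K$ then $1_Ir_K-r_I\in V'_I$. Consequently

$$r_I=1_Ir_K-P'_Ir_K,\qquad \langle r_I,r_K\rangle=R(I),\qquad \|r_K-r_I\|^2=R(K)-R(I). \tag{1}$$

Also $R(I)\le\|1_Ir_K\|^2$, so $R$ is increasing and superadditive.

The $k$th *octave* consists of the windows with $2^k\le R(I)<2^{k+1}$. Put $\psi_I=r_I/\|r_I\|$. The standardized error is

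$$Z_I=\frac{\xi_I}{\sigma\sqrt{v_I}}=\frac{\langle\psi_I,\varepsilon\rangle}{\sigma}.$$

The letter $C$ denotes a constant that depends only on $p$ and $d$ and may change from one use to the next.

We use one consequence of Turán's theorem. In a directed graph on $m$ vertices with out-degrees at most $k$, at least $m/(2k+1)$ vertices can be chosen with no arrows among them.

## 3. Main Results.

The proofs in this section rely on Lemmas from section 5. The conditions are:

(I) $\mathcal W$ has breadth at most $d$, where $1\le d<\infty$.

(II) The $\varepsilon_i$ are independent with variances at most $\sigma^2$.

(III) $\mathrm E\exp\langle a,\varepsilon\rangle\le\exp(\sigma^2\|a\|^2/2)$ for every finitely supported $a$.

None of them restricts the regressors. Condition (III) allows dependence.

Nested windows have breadth one. Windows formed by uniting one set from each of $s$ nested families have breadth at most $s$. Thus the windows made of the $a$ nearest points to the left of $x$ and the $b$ nearest to the right, for all $a,b\ge0$, have breadth at most two. In any dimension, windows made of $s$ fixed sectors about $x$, each with its own radius, have breadth at most $s$.

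Condition (I) also permits the rejection of outliers. If any $k$ observations may be deleted from each window, the breadth is at most $(2k+1)d$. To see this, draw an arrow from one reduced window to another when the first has deleted the private point of the second, and apply Turán's theorem.

**Theorem 1** *Under (I) and (II), for every design and every $v>0$,*

$$\mathrm E\sup_{v_I\le v}\xi_I^2\le C\sigma^2v ,$$

*and the supremum tends to zero almost surely as $v\to0$. If instead $\mathcal W$ has infinite breadth, there is a design with $p=1$ such that, for independent $N(0,1)$ errors, the supremum is almost surely infinite for every $v>0$.*

**Proof:** By monotone convergence it suffices to prove the inequality for finite $\mathcal W$. Fix $\lambda>0$ and let $F(i)=\max\{|r_I(i)|:R(I)\le\lambda\}$. Let $s_i$ be independent random signs. Then

$$\begin{aligned}
\mathrm E\max_{R(I)\le\lambda}\langle r_I,\varepsilon\rangle^2
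&\le4\,\mathrm E\max_{R(I)\le\lambda}\Big(\sum_is_i|\varepsilon_i|r_I(i)\Big)^2 &&(a)\\
&\le C\,\mathrm E\sum_i\varepsilon_i^2F(i)^2 &&(b)\\
&\le C\sigma^2\lambda. &&(c)
\end{aligned}$$

Step (a) is symmetrization. Step (b) is Dudley's entropy bound, applied given $\varepsilon$ with the covering numbers of Lemma 5(b). Step (c) is Lemma 5(a). Hence the maximum of $\xi_I^2$ over octave $k$ has expectation at most $C\sigma^22^{-k}$. Summing over the $k$ with $2^{k+1}>1/v$ gives the inequality. The supremum is monotone in $v$, so it also tends to zero almost surely.

For the converse we construct $\phi$ in stages, with $z=1$. Before stage $n$ it has been defined on the finite union $K$ of the windows used so far. Put $a=(n+\sum_K\phi_i^2)^{1/2}$. For any $m$ we can find $m$ windows with private points outside $K$. Set $\phi_i=a$ at those points and $\phi_i=0$ at the other new points of these windows. Indices that are never used also get $\phi_i=0$.

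Each of the $m$ windows has $a^2\le R(I)\le2a^2$, so $v_I\le1/n$. If its private point is $j$, then

$$R(I)\,\xi_I\ge a\varepsilon_j-\sum_{i\in K}|\phi_i\varepsilon_i| .$$

Choose $m$ so large that one of these $\xi_I$ exceeds $n$ with probability at least $1-2^{-n}$. The Borel–Cantelli lemma finishes the proof.

**Theorem 2** *Assume (I) and (III). The supremum $T$ of $|Z_I|$ over any one octave satisfies*

$$\mathrm P(T>t)\le Ct^Ce^{-t^2/2},\qquad t\ge1. \tag{2}$$

*Suppose that infinitely many octaves with $k\ge0$ are nonempty, and let $T_j$ be the supremum over the $j$th of them. Then almost surely*

$$\limsup_{j\to\infty}\frac{T_j}{\sqrt{2\log j}}\le1, \tag{3}$$

*with equality if the errors are independent $N(0,\sigma^2)$. In particular, almost surely*

$$\limsup_{v_I\to0}\frac{|\xi_I|}{\sqrt{2\sigma^2v_I\log\log(1/v_I)}}\le1 . \tag{4}$$

*For independent $N(0,\sigma^2)$ errors, equality holds in (4) if the gaps between these octaves are bounded.*

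**Proof:** For (2) we may take $\mathcal W$ finite. Use Lemma 5 with unit weights and the inequality

$$\|\psi_I-\psi_J\|\le2\|r_I-r_J\|/\|r_I\|.$$

They show that the $\psi_I$ of one octave have $\eta$-nets of size at most $C\eta^{-C}$. Lemma 6 gives (2), and Borel–Cantelli gives (3). A window in the $j$th nonempty octave has $j\le1+\log_2(1/v_I)$, which gives (4).

Now let the errors be independent $N(0,\sigma^2)$ and fix $0<\gamma<1$. Take one window from each of the first $n$ nonempty octaves. By Lemma 4(a) their vectors satisfy $\sum_J\langle\psi_I,\psi_J\rangle^2\le C$ for each $I$. So each $Z_I$ has correlation above $\gamma$ with at most $C/\gamma^2$ others. A greedy choice yields at least $n\gamma^2/C$ of them with all correlations at most $\gamma$.

By Slepian's inequality their maximum is stochastically at least $\sqrt\gamma\,\zeta_0+\sqrt{1-\gamma}\max_i\zeta_i$. Here the $\zeta$'s are independent $N(0,1)$ and the maximum has the same number of terms. Therefore

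$$\mathrm P\Big(\max_{j\le n}T_j\ge(1-\gamma)\sqrt{2\log n}\Big)\to1 .$$

These events then occur infinitely often with probability one. Every $T_j$ is finite and $\gamma$ is arbitrary, so equality holds in (3). With bounded gaps $\log j\sim\log\log(1/v_I)$, and equality holds in (4).

## 4. Further Results.

This section applies the bounds to smoothers, and treats intervals that need not share a point.

**Corollary 1** *Assume (I) and (II). Let $\hat m$ be a convex combination of fits with $v_I\le v$ and $|\mathrm E\hat m_I-m|\le B$. The weights may depend on the responses in any way. Then*

$$\{\mathrm E(\hat m-m)^2\}^{1/2}\le B+C\sigma\sqrt v .$$

**Proof** We have $|\hat m-m|\le B+\sup_{v_I\le v}|\xi_I|$. Apply Theorem 1.

**Remark 1** Consider running lines with $\mathrm EY_i=m(X_i)$ and windows lying within distance $w$ of $x$. A least squares slope is an average of slopes of chords. So $B=2\Lambda w$ will do if $m$ has Lipschitz constant $\Lambda$. Subtracting the tangent at $x$ shows that $B=2\Lambda w^2$ will do if $m'$ has Lipschitz constant $\Lambda$.

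This gives a finite sample bound, on any design, for the combinations of left, right and central fits studied by Marhoul and Owen (1984), with any number of spans. For equally spaced abscissae in $[0,1]$, intervals of between $k$ and $10k$ points whose range includes $x$ have $v_I\le4/k$ and $w=O(k/n)$. With a suitable $k$, every rule for choosing among them has mean squared error $O(n^{-2/3})$ in the first case and $O(n^{-4/5})$ in the second.

Now let $\mathcal W$ be any family of usable intervals of $\{1,\dots,n\}$. Let $n_k$ be the largest number of disjoint members in octave $k$, and put $M=\sum_kn_k$. The next result shows that $M$ is the effective number of independent fits.

**Theorem 3** *Under (III) there is an absolute constant $A$ such that, for every $p$ and every design,*

$$\mathrm P\Big(\max_{I\in\mathcal W}|Z_I|>t\Big)\le A\,p\,M\,t^8e^{-t^2/2},\qquad t\ge1. \tag{5}$$

*If the errors are independent $N(0,\sigma^2)$ and $p$ is fixed, then along any sequence of designs and families with $M\to\infty$,*

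$$\frac{\max_{I\in\mathcal W}|Z_I|}{\sqrt{2\log M}}\to1\quad\text{in probability.}$$

**Proof** There are $n_k$ indices that between them meet every member of octave $k$. They are found by repeatedly taking the smallest right endpoint among the intervals not yet met. Apply Lemmas 7 and 6 to the members of the octave through each such index. Adding the bounds gives (5).

For the lower bound keep $n_k$ disjoint intervals in each octave, $M$ in all. Fix one of them, $I$, and count the $J$ whose correlation with it exceeds $\gamma$.

If $J\subset I$, then (1) forces $R(J)>\gamma^2R(I)$. This leaves at most $2+2\log_2(1/\gamma)$ octaves, and superadditivity allows at most $\gamma^{-2}$ such $J$ in each.

Any other $J$ that meets $I$ contains an endpoint of $I$. The intervals through one endpoint have breadth at most two and lie in distinct octaves. By Lemma 4(a) at most $C/\gamma^2$ of them are counted. Intervals disjoint from $I$ have correlation zero.

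The count is thus bounded in terms of $p$ and $\gamma$. The greedy choice and Slepian's inequality now apply as in Theorem 2.

The Supersmoother and the Split Linear Smoother aim to balance bias against variance locally while staying on one side of an edge. Theorem 3 gives a guarantee of this kind for every design. The rule below is of the type introduced by Goldenshluger and Nemirovski (1997) and Spokoiny (1998).

Order the $X_i$, fix $x=X_i$, and fit polynomials of degree less than $p$ over the intervals containing $i$. Here $1/n\le v_I\le1$, so $M\le1+\log_2n$. Choose $t\ge1$ to make the right side of (5) at most $\alpha$. For fixed $p$ and $\alpha$ one can take $t^2\sim2\log\log n$. Put $\Delta_I=\sigma t\sqrt{v_I}$.

Call a window $J$ *faithful* if $|\mathrm E\hat m_I-m(x)|\le\Delta_I$ for all windows $I\subset J$. Call it *accepted* if the intervals $\hat m_I\pm2\Delta_I$, $I\subset J$, have a common point. The window $\{i\}$ is always accepted. Let $\hat J$ be an accepted window of least variance, and let $\hat m$ be a common point of its intervals. Write $J^-$ and $J^+$ for the parts of $J$ ending and starting at $i$.

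**Corollary 2** *Under (III), with probability at least $1-\alpha$, every faithful $J$ satisfies*

$$|\hat m-m(x)|\le4\max(\Delta_{J^-},\Delta_{J^+}).$$

*The bound improves to $4\Delta_J$ if no accepted window extends beyond $J$.*

**Proof** With that probability $|\xi_I|\le\Delta_I$ for all $I$. Then $m(x)$ lies in the interval of every $I\subset J$. So $J$ is accepted and $\Delta_{\hat J}\le\Delta_J$. Both $\hat m$ and $m(x)$ lie in the interval belonging to $J\cap\hat J$. That window either equals $\hat J$ or contains one of $J^-$ and $J^+$.

**Remark 2** The factor $p$ in (5) cannot be replaced by a smaller power of $p$. Let $e_1,\dots,e_p$ be the unit vectors and $z=e_p$. Take $\phi_0=0$, and $\phi_{j-p}=e_j$, $\phi_j=e_j+e_p$ for $1\le j<p$. The intervals $[j-p,j]$ share a point and all have $v_I=2$, so $M=1$. For independent errors their fits are the $p-1$ independent variables $Y_j-Y_{j-p}$.

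**Remark 3** Finite Vapnik–Chervonenkis dimension is no substitute for (I), even when every window is nearly as informative as the whole sample. Take $z=e_2$, $\phi_0=(1,1)^T$ and $\phi_j=(1,0)^T$ for $1\le j\le n$. Each window $\{0,j\}$ carries more than half of the total information. Yet for independent Gaussian errors the largest error of the fits $Y_0-Y_j$ grows like $\sigma\sqrt{2\log n}$.

**Remark 4** The constants in Theorems 1 and 2 come from Ramsey's theorem and are very large. Inequality (5) does not use them. Theorem 1 requires independence, whereas Lai, Robbins and Wei allow martingale differences for nested windows. Kernel weights that change with the window are not covered.

## 5. Proof of Lemmas.

Here $\mathcal W$ and the index set are finite, and (I) is assumed in Lemmas 1 to 5. The main idea is that, although a union of two windows may be far more informative than either, this cannot happen for every pair in a long list. Lemmas 2 and 3 use this fact to gather windows into boundedly many groups that behave like nested sequences. Lemma 4 then removes the regressors one at a time.

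**Lemma 1:** *There are $N\ge2$ and $C_0>1$, depending only on $p$ and $d$, such that any list of $N$ members of $\mathcal U$ has two entries $I,J$ with*

$$R(I\cup J)\le C_0\max\{R(I),R(J)\}. \tag{6}$$

**Proof:** By Ramsey's theorem, choose $N$ so that every coloring of the pairs from $N$ objects with $4^p$ colors has a monochromatic subset of size $\max(p,d)+1$. Let $I_1,\dots,I_N$ be given. We may assume that they are nonempty.

Their Venn diagram has at most $2^N$ nonempty cells. Write the matrix $G$ of each cell as a sum of $p$ terms $ww^T$, and say that $w$ lies in $I_j$ if its cell does. Then $G_{I_j}$ is the sum of $ww^T$ over the at most $p2^N$ vectors lying in $I_j$.

Among those vectors choose a basis of their span with maximal volume. Pad it with further vectors lying in $I_j$ to a list $w_{j1},\dots,w_{jp}$. By Cramer's rule every vector in $I_j$ is a combination of these with coefficients in $[-1,1]$. Hence

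$$q^TG_{I_j}q\le p^32^N\max_s(w_{js}^Tq)^2\quad\text{for all }q. \tag{7}$$

Color the pair $i<j$ by recording, for each $s$, whether $w_{is}$ lies in $I_j$ and whether $w_{js}$ lies in $I_i$. Pass to a monochromatic subset and renumber it in order. For no $s$ are both answers negative, since more than $d$ sets would then have private points. So each $w_{js}$ lies either in all $I_i$ with $i\le j$ or in all $I_i$ with $i\ge j$.

Take any numbers $\rho_j>\sqrt{R(I_j)}$. Choose $q_j$ with $e^Tq_j=1/\rho_j$ and $q_j^TG_{I_j}q_j\le1$. Then $|w^Tq_j|\le1$ for every $w$ in $I_j$. There is a linear relation $\sum_{i=1}^{p+1}\alpha_iq_i=0$ with $\max_i|\alpha_i|=|\alpha_a|=1$. Put

$$S_j=\sum_{i=1}^{j}\alpha_iq_i=-\sum_{i=j+1}^{p+1}\alpha_iq_i .$$

For $j=a$ or $j=a-1$ we have $|e^TS_j|\ge1/(2\rho_a)$. Since $S_0=S_{p+1}=0$, this $j$ is between $1$ and $p$.

Each listed vector $w$ of $I_j$ or $I_{j+1}$ lies in all the sets appearing in the first sum or in all those appearing in the second. So $|w^TS_j|\le p$. Applying (7) to $S_j/e^TS_j$ gives

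$$R(I_j\cup I_{j+1})\le8p^52^N\rho_a^2,\qquad a\in\{j,j+1\}.$$

Let each $\rho_i$ decrease to $\sqrt{R(I_i)}$ along a sequence. Some pair $(j,a)$ occurs infinitely often, and (6) follows with $C_0=8p^52^N$.

**Lemma 2:** *For each $\lambda>0$ there are fewer than $N$ sets $K$ with $R(K)\le C\lambda$ such that every window with $R(I)\le\lambda$ is contained in one of them.*

**Proof:** Assume that there is such a window. Say that a set has height at most $t$ if its information is at most $C_0^t\lambda$. For integers $0\le a<b$, consider lists in $\mathcal U$ whose entries have height at most $a$ and whose pairwise unions all have height above $b$. Let $\nu(a,b)$ be the greatest length of such a list. Lemma 1 gives $1\le\nu(a,b)<N$. Shrinking $[a,b]$ cannot decrease $\nu$.

Put $L=d+1$ and start from $[0,L^N]$. Cut the current interval into $L$ equal parts. If some part has a larger $\nu$, move to it and repeat. There are at most $N-2$ moves. We therefore stop at an interval $[a,a+Lh]$, with $h$ a positive integer, whose $L$ parts all share its value $\nu$. Let $K_1,\dots,K_\nu$ be a longest list for this interval.

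Let $I$ be a window with $R(I)\le\lambda$. Among the $\nu+1$ sets $K_1,\dots,K_\nu,I$, some pair has a union of height at most $a+h$. That pair must be $I$ and some $K_i$. Assign $I$ to class $i$.

We claim that for $j\le d$ and $I_1,\dots,I_j$ in class $i$, the set $U_j=K_i\cup I_1\cup\dots\cup I_j$ has height at most $a+jh$. This is true for $j=1$. Given it for some $j<d$, consider the $\nu+1$ sets

$$U_j,\qquad K_i\cup I_{j+1},\qquad K_l\ \ (l\ne i).$$

All have height at most $a+jh$, so some pair has a union of height at most $a+(j+1)h$. For every pair except the first two, the union contains two different $K$'s and has height above $a+Lh$. So the union in question is $U_{j+1}$, and the claim follows.

The union of a whole class is the union of at most $d$ of its members. Its height is therefore at most $L^N$.

**Lemma 3:** *Let windows $W_k$ be indexed by a finite set of integers, with $R(W_k)\le2^k$. The indices can be divided into at most $C$ groups so that, within each group,*

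$$R\Big(\bigcup_{k\le j}W_k\Big)\le C2^j\quad\text{for every integer }j.$$

**Proof:** By splitting into residue classes we may assume that successive values of $2^k$ differ by a factor of at least $C_0^N$. We place the windows in groups in order of increasing $k$. The *top* of a group is the union of its windows so far.

The groups are kept on shelves $1,\dots,N$, initially empty. We maintain the following rule: shelf $i$ holds at most $i$ groups, and no two of their tops satisfy (6). By Lemma 1, shelf $N$ is never full.

When $W_k$ arrives, take the least $i$ for which shelf $i$ either has fewer than $i$ groups or has a top $T$ with

$$R(W_k\cup T)\le C_0^{N-i}2^k .$$

Add $W_k$ to such a group if there is one, and otherwise start a new group on shelf $i$. The resulting top $T^*$ has $R(T^*)\le C_0^{N-i}2^k$. All other tops were formed at earlier steps, so their information is at most $2^k$.

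If $i=1$ the rule still holds. If $i>1$, exchange the *other* groups on shelf $i$ with the groups on shelf $i-1$. The limits on the numbers of groups are respected. By the minimality of $i$, each top $T$ brought to shelf $i$ has

$$R(T^*\cup T)\ge R(W_k\cup T)>C_0^{N-i+1}2^k\ge C_0\max\{R(T^*),R(T)\}.$$

So the rule is maintained. There are never more than $N(N+1)/2$ groups, and the bound on $R(T^*)$ is the required inequality.

**Lemma 4:** *(a) If the $W_k$ are as in Lemma 3, then for every $f$,*

$$\sum_k2^{-k}\langle r_{W_k},f\rangle^2\le C\|f\|^2 .$$

*(b) Let $I_m$ be a finite list of windows, with repetitions allowed, and let $u_m\in V_{I_m}$. Suppose that*

$$\sum_{m:\,I_m\subset K}\langle u_m,h\rangle^2\le\|1_Kh\|^2\quad\text{for every set }K\text{ and every }h\in V. \tag{8}$$

*Then $\sum_m\langle u_m,f\rangle^2\le C\|f\|^2$ for every $f$.*

**Proof:** We use induction on $p$, for all $d$ together. Part (b) is trivial when $p=0$. Assume (b) for $V'$ and every finite breadth.

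*Part (a).* By Lemma 3 we may assume that $K_j=\bigcup_{k\le j}W_k$ has $R(K_j)\le C2^j$ for every integer $j$. There is a finite telescoping sum

$$r_{W_k}=\sum_{s\ge0}\tau_{k,s},\qquad \tau_{k,s}=r_{W_k\cap K_{k-s}}-r_{W_k\cap K_{k-s-1}} .$$

Fix $s$, and restrict $k$ to one residue class modulo $s+1$. Put

$$O_k=W_k\cap K_{k-s-1},\qquad D_k=W_k\setminus O_k .$$

The $D_k$ are disjoint, because $D_k\subset K_k\setminus K_{k-s-1}$.

The vector $\tau_{k,s}$ is supported in $W_k$ and is orthogonal to $V'$. By (1), its restriction to $O_k$ belongs to $V'_{O_k}$, and $\|\tau_{k,s}\|^2\le C2^{k-s}$. So we can write

$$\tau_{k,s}=(C2^{k-s})^{1/2}(a_k+b_k),$$

where $a_k\in V'_{O_k}$, the vector $b_k$ is supported in $D_k$, and both have norm at most one. Disjointness gives $\sum_k\langle b_k,f\rangle^2\le\|f\|^2$.

We apply the induction hypothesis to the $a_k$. Two things need checking.

First, the $O_k$ have breadth at most $3d$. Suppose that $m$ of them have private points $i_k$. Draw an arrow from $k$ to $j\ne k$ when $i_k\in W_j$. In that case $i_k\in D_j$, so the out-degrees are at most one. By Turán's theorem at least $m/3$ of the $W_k$ have private points, and $m\le3d$.

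Second, (8) holds for $V'$ up to a factor $d+1$. For $h\in V'$ we have $\langle a_k,h\rangle=-\langle b_k,h\rangle$, so

$$\langle a_k,h\rangle^2\le\min\{\|1_{O_k}h\|^2,\ \|1_{D_k}h\|^2\}. \tag{9}$$

Given $K$, let $S=\{k:O_k\subset K\}$. Choose $S_0\subset S$ with at most $d$ elements and $\bigcup_{S_0}W_j=\bigcup_SW_j$. If $k\in S\setminus S_0$, each point of $D_k$ lies in some $W_j$ with $j\in S_0$. It is not in $D_j$, so it is in $O_j$. Thus $D_k\subset K$. Use the first bound in (9) on $S_0$ and the second on $S\setminus S_0$. This gives

$$\sum_{k\in S}\langle a_k,h\rangle^2\le(d+1)\|1_Kh\|^2 .$$

The induction hypothesis now yields $\sum_k\langle a_k,f\rangle^2\le C\|f\|^2$. Adding over the $s+1$ residue classes,

$$\sum_k2^{-k}\langle\tau_{k,s},f\rangle^2\le C(s+1)2^{-s}\|f\|^2 .$$

The square roots of these bounds are summable in $s$. Minkowski's inequality proves (a).

*Part (b).* Put $u'_m=P'_{I_m}u_m$, so that

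$$u_m=u'_m+y_m\,r_{I_m}/R(I_m)$$

for a scalar $y_m$. If $R(I_m)=0$ the last term is absent and we set $y_m=0$. For $h\in V'$ we have $\langle u'_m,h\rangle=\langle u_m,h\rangle$. So the $u'_m$ satisfy (8) for $V'$, and by induction

$$\sum_m\langle u'_m,f\rangle^2\le C\|f\|^2\quad\text{for every }f. \tag{10}$$

If $I_m\subset K$, then (1) gives $y_m=\langle u_m,r_K\rangle-\langle u'_m,r_K\rangle$. Since $r_K\in V_K$, inequalities (8) and (10) give

$$\sum_{I_m\subset K}y_m^2\le CR(K).$$

By Lemma 2, the sum of $y_m^2$ over octave $k$ is therefore at most $C2^k$. Hence

$$\sum_m\langle u_m-u'_m,f\rangle^2\le C\sum_k2^{-k}\max_{I_m\text{ in octave }k}\langle r_{I_m},f\rangle^2\le C\|f\|^2 .$$

The last step is (a), with $W_{k+1}$ a maximizing window of octave $k$. Together with (10) this proves (b).

**Lemma 5:** *Let $F(i)=\max\{|r_I(i)|:I\in\mathcal W,\ R(I)\le\lambda\}$.*

*(a) $\|F\|^2\le C\lambda$.*

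*(b) For any weights $a_i\ge0$ and $0<\eta\le1$, the set $\{a\,r_I:R(I)\le\lambda\}$ has an $\eta\|aF\|$-net of at most $C\eta^{-C}$ points. Products are taken coordinatewise.*

**Proof:** For (a), Lemma 2 lets us restrict attention to the windows inside one set $K$ with $R(K)\le C\lambda$. For each index $i$ that they cover, choose among them a window $I(i)\ni i$ maximizing $|r_I(i)|$. Put $u_i=P'_{I(i)}1_{\{i\}}$. Then $\langle u_i,h\rangle=h(i)$ for $h\in V'$, so the $u_i$ satisfy (8) for $V'$. By (1),

$$r_{I(i)}(i)=r_K(i)-\langle u_i,r_K\rangle .$$

By Lemma 4(b) the sum of the squares of these numbers is at most $CR(K)$.

For (b) we use the following result of Pollard (1990, section 4). Let $\mathcal F\subset\mathcal R^n$ have coordinatewise envelope $F$. Suppose that for any $m$ coordinates and any thresholds $t_i$, the members $f$ of $\mathcal F$ produce fewer than $2^m$ patterns $\{i:f(i)>t_i\}$ on those coordinates. Then the bound in (b) holds for $\mathcal F$, with constants depending only on $m$.

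In our case $r_I(i)=1_I(i)\phi_i^Tq$ for some $q\in\mathcal R^p$. The family $\mathcal W$ shatters no $d+1$ indices, because they would be private points. By Sauer's lemma it has at most $(m+1)^d$ traces on $m$ indices. The inequalities $\phi_i^Tq>t_i$ produce at most $(m+1)^p$ patterns. It suffices to choose $m$ with $(m+1)^{p+d}<2^m$.

**Lemma 6:** *Assume (III). Let $\Psi$ be a finite set of unit vectors that contains, for each $0<\eta\le1$, an $\eta$-net of at most $H\eta^{-D}$ points. Then for $t\ge1$,*

$$\mathrm P\Big(\max_{\psi\in\Psi}|\langle\psi,\varepsilon\rangle|>\sigma t\Big)\le c_DHt^{2D}e^{-t^2/2},$$

*where $c_D$ depends only on $D$.*

**Proof:** Take $\sigma=1$. Let $\Psi_j$ be such a net of radius $\eta_j=2^{-j}t^{-2}$. For large $j$ it is all of $\Psi$. For $j\ge1$, link each point of $\Psi_j$ to a point of $\Psi_{j-1}$ within distance $\eta_{j-1}$. The probability that some link at level $j$ changes $\langle\psi,\varepsilon\rangle$ by more than $\eta_{j-1}\sqrt{t^2+2(D+1)j}$ is at most $2Ht^{2D}e^{-t^2/2}e^{-j}$.

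These thresholds sum to at most $c/t$, where $c$ depends only on $D$. For each $\psi\in\Psi_0$, Markov's inequality gives

$$\mathrm P(|\langle\psi,\varepsilon\rangle|>t-c/t)\le2e^ce^{-t^2/2}.$$

Adding the probabilities proves the Lemma.

**Lemma 7:** *The vectors $\psi_I$ of any family of intervals that contain a given index $c$ and lie in one octave have, for $0<\eta\le1$, an $\eta$-net of at most $A'p\eta^{-4}$ points. The constant $A'$ is absolute.*

**Proof:** Let the octave be $\lambda/2\le R(I)<\lambda$, and put $\delta=\eta^2/900$. For $\theta>0$ and any interval $I\ni c$, let

$$G_I^{\rm left}=\theta\,\mathrm{Id}+\sum_{i\in I,\ i\le c}\phi_i\phi_i^T,\qquad G_I^{\rm right}=\sum_{i\in I,\ i>c}\phi_i\phi_i^T .$$

Let $R_\theta(I)$ be the information computed from the sum of these two matrices. It decreases to $R(I)$ as $\theta\to0$. Choose $\theta$ so that $R_\theta\le R+\delta\lambda$ for all intervals through $c$, and $R_\theta\le\lambda$ on the octave.

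Put $Q_I=(G_I^{\rm left}+G_I^{\rm right}+\lambda ee^T)^{-1}$. This amounts to adding one artificial observation of the target. The total leverages of the left side, the right side and that observation are

$$\ell^-(I)=\operatorname{tr}Q_IG_I^{\rm left},\qquad \ell^+(I)=\operatorname{tr}Q_IG_I^{\rm right},\qquad \kappa(I)=\lambda e^TQ_Ie=\frac{\lambda}{\lambda+R_\theta(I)} .$$

They add up to $p$. On the octave, the pair $(\ell^-,\kappa)$ lies in $[0,p]\times[\frac12,1]$, which is covered by at most $2p/\delta^2$ squares of side $\delta$.

Let $I$ and $J$ fall in the same square, and put $U=I\cup J$. Each side of $U$ is the corresponding side of $I$ or of $J$. Also $Q_U\le Q_I$ and $Q_U\le Q_J$. Therefore

$$\ell^\pm(U)\le\max\{\ell^\pm(I),\ell^\pm(J)\}.$$

It follows that $\ell^-(U)\le\ell^-(I)+\delta$ and $\ell^+(U)\le\ell^+(I)+2\delta$. So $\kappa(U)\ge\kappa(I)-3\delta\ge\frac14$, and

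$$R(U)-R(I)\le\lambda\Big(\frac1{\kappa(U)}-\frac1{\kappa(I)}\Big)+\delta\lambda\le25\delta\lambda .$$

The same holds for $J$. By (1), $\|r_I-r_J\|\le10\sqrt{\delta\lambda}$, and so $\|\psi_I-\psi_J\|\le30\sqrt\delta=\eta$. One interval from each occupied square gives the net.

## 6. Acknowledgements.

Several devices above are borrowed. Induction on the number of regressors goes back to Lai, Robbins and Wei (1979). The shelves in Lemma 3 adapt the on-line chain partition of Felsner (1997), in the form given by Agarwal and Garg (2007). For nested sets, Lemma 4(b) is contained in the matrix weighted Carleson embedding theorem of Culiuc and Treil (2019). The passage from such an embedding to an envelope, in Lemma 5(a), is the linearization used by Petermichl, Pott and Reguera (2019). Lemma 6 is standard chaining.

## 7. References.

Agarwal, A. and Garg, V.K. (2007) *Efficient Dependency Tracking for Relevant Events in Concurrent Systems*, Distributed Computing Vol. 19

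Alexander, K.S. (1987) *Rates of Growth and Sample Moduli for Weighted Empirical Processes Indexed by Sets*, Probability Theory and Related Fields Vol. 75

Armstrong, T.B. and Kolesár, M. (2018) *A Simple Adjustment for Bandwidth Snooping*, Review of Economic Studies Vol. 85

Chatterjee, S., Goswami, S. and Mukherjee, S.S. (2024) *A New Approach to Locally Adaptive Polynomial Regression*, arXiv:2412.19802

Culiuc, A. and Treil, S. (2019) *The Carleson Embedding Theorem with Matrix Weights*, International Mathematics Research Notices; arXiv:1508.01716

Dony, J., Einmahl, U. and Mason, D.M. (2006) *Uniform in Bandwidth Consistency of Local Polynomial Regression Function Estimators*, Austrian Journal of Statistics Vol. 35

Dümbgen, L. and Spokoiny, V.G. (2001) *Multiscale Testing of Qualitative Hypotheses*, The Annals of Statistics Vol. 29

Felsner, S. (1997) *On-line Chain Partitions of Orders*, Theoretical Computer Science Vol. 175

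Friedman, J.H. and Stuetzle, W. (1982) *Smoothing of Scatterplots*, Stanford University Department of Statistics, Technical Report ORION 003

Giné, E. and Koltchinskii, V. (2006) *Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes*, The Annals of Probability Vol. 34

Goldenshluger, A. and Nemirovski, A. (1997) *On Spatially Adaptive Estimation of Nonparametric Regression*, Mathematical Methods of Statistics Vol. 6

Hanneke, S. and Yang, L. (2015) *Minimax Analysis of Active Learning*, Journal of Machine Learning Research Vol. 16

Lai, T.L., Robbins, H. and Wei, C.Z. (1979) *Strong Consistency of Least Squares Estimates in Multiple Regression II*, Journal of Multivariate Analysis Vol. 9

Lai, T.L. and Wei, C.Z. (1982) *A Law of the Iterated Logarithm for Double Arrays of Independent Random Variables with Applications to Regression and Time Series Models*, The Annals of Probability Vol. 10

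Marhoul, J.C. and Owen, A.B. (1984) *Consistency of Smoothing with Running Linear Fits*, Stanford University Department of Statistics, Technical Report LCS 008

McDonald, J.A. and Owen, A.B. (1984) *Smoothing with Split Linear Fits*, Stanford University Department of Statistics, Technical Report LCS 007

Petermichl, S., Pott, S. and Reguera, M.C. (2019) *A Matrix Weighted Bilinear Carleson Lemma and Maximal Function*, Analysis and Mathematical Physics Vol. 9; arXiv:1811.05838

Pollard, D. (1990) *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics

Spokoiny, V.G. (1998) *Estimation of a Function with Discontinuities via Local Polynomial Fit with an Adaptive Window Choice*, The Annals of Statistics Vol. 26
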